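# Universal Uniform Approximation Without Branching on the Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bournez, Cohen and Wurm stated that a single ReLU network, when iterated, uniformly approximates every continuous function on $[0,1]^d$ whose name is placed in its initial state. We give a short, self-contained proof, including the polynomial time bound and exactness on dyadic inputs. It rests on two ideas:

- **No branching on the input.** The network executes the same list of instructions for every $\mathbf x$.
- **Undoing instead of detecting errors.** The digits of $\mathbf x$ are read by invertible instructions, so a failed reading can be undone and then outvoted.

For maps $[0,1]^d\to[0,1]^d$ with $d\le2$ we obtain the statement as printed, with $d+2$ coordinates and width below 12. For $d\ge3$ we use $2d$ coordinates, and we show that the printed bounds cannot hold in the stated generality.

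**Keywords and phrases** Recurrent neural networks, Uniform approximation, Reversible computation

## 1 Introduction

In the classical approximation theorem, the network is chosen after the function and the precision. Bournez, Cohen and Wurm [5] choose it first, and make the function and the precision part of the input. The obstacle is continuity. An algorithm that evaluates $\mathbf f$ needs the digits of $\mathbf x$, and no continuous map reads digits correctly on a whole interval.

**What is known about universal networks.** The proof in [5] compiles while-programs into networks and builds converters between binary expansions and a Cantor encoding. It then equips the conversion with an error indicator and runs two machine simulations in parallel. It is carried out for $d=1$ and Lipschitz constant 1, with eleven variables. Its authors note that it gives no time bound when the indicator is small but nonzero. Their later work [6] develops error detection further, for verification problems.

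**What is known about iterating one block.** Zhang, Lu and Zhao [18] iterate a block of fixed size whose weights depend on the target. Abadie, Hutter and Bölcskei [1] approximate univariate functions by letting a Turing machine drive operations on real registers. Huang, Pang and Ye [10] store a stream of instructions, independent of $\mathbf x$, in one bias. We share the separation of control from data with these last two papers. Both prepare a special code for the target, and the construction of [10] for continuous targets scans a whole grid. They do not give polynomial time from an arbitrary efficiently evaluable name.

**Our results.** Our proof needs no converters, no error indicator and no parallel simulations. Its running time is independent of $\mathbf x$ by construction. The ingredients have precedents:

- stacks and finite states stored in real numbers [12, 16];
- neurons used as registers [9], and bit extraction [2];
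- uncomputation [4] and borrowed registers [3];
- medians over shifted grids [13], and robust averaging by clipped updates [11].

## 2 Our contributions

We use the maximum norm, and write $\omega_{\mathbf f}$ for the modulus of continuity of $\mathbf f$. Put $\mathbb D_n=2^{-n}\mathbb Z\cap[0,1]$.

As in [5], fix any representation of the continuous rational piecewise affine maps by nonempty words, such that the value at a rational point is computable in polynomial time from the word and the point. A *name* of $\mathbf f$ has one of two forms:

- a finite word $w\#$, where $w$ represents $\mathbf f$;
- an infinite word $w_0\#w_1\#\cdots$, where $w_i$ represents a map $\mathbf f_i$ with $\|\mathbf f-\mathbf f_i\|\le2^{-i}$.

The network receives the real number $\langle\mathbf f\rangle\in[0,1]$ whose expansion is the name (see Section 3).

▶ **Theorem 1** (Main theorem). *Let $d,e\ge1$ and $m=d+\max(e,2)$. There is a ReLU-net $\mathbf{NN}:[0,1]^m\to[0,1]^m$ of width $2m+2$ with the following property. For every name of a continuous $\mathbf f:[0,1]^d\to[0,1]^e$ and every $\epsilon=2^{-p}$, there are times $T_0<T_1<\cdots$ such that the maps*
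$$\mathbf F_n(\mathbf x)=\pi_{[1,e]}\,\mathbf{NN}^{[T_n]}(\mathbf x,\langle\mathbf f\rangle,\epsilon,0,\dots,0)$$
*satisfy:*

**(a)** *$\|\mathbf F_n-\mathbf f\|\le\epsilon$ on all of $[0,1]^d$, as soon as $n\ge p+3$ and $\omega_{\mathbf f}(2^{-n})\le\epsilon/2$.*

**(b)** *If the name is finite and $\mathbf f$ preserves dyadics, then $\mathbf F_n=\mathbf f$ on $\mathbb D_n^d$.*

**(c)** *$T_n$ is bounded by a fixed polynomial in $n$, $p$ and $\ell$, where $\ell$ is the length of the name, or of its first $p+4$ blocks if it is infinite.*

Here $\mathbf{NN}^{[T]}$ is the $T$-th iterate, and $\pi_{[1,e]}$ keeps the first $e$ coordinates. There are no trailing zeros when $e\le2$.

**Relation to the original statements.** Part (a) is the approximation claim of [5, Theorems 2 and 3]. Parts (b) and (c) with $n=p$ give exactness on dyadics in polynomial time.

If $L\ge1$ is a Lipschitz constant of $\mathbf f$ or of $\mathbf f_{p+3}$, then (a) applies with $n=p+3+\lceil\log_2L\rceil$. The time is then polynomial in $p$, $\ell$ and $\log L$. This is the bound of [5, Theorem 4], whose proof normalises $L$ to 1, since $\ell$ is at most the time needed to produce the approximants. For lists of affine pieces, or for ReLU-nets, $\log L$ is itself polynomial in $\ell$. In general it cannot be dropped: $\mathbf{NN}^{[T]}$ is $2^{O(T)}$-Lipschitz, whereas $\min(1,2^{2^k}x)$ can be evaluated in time polynomial in $k$ and the size of $x$.

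Theorem 2 of [5] takes $e=d$ and announces $d+2$ coordinates and width 12 for every $d$. We obtain $d+2$ coordinates for $d=1,2$, with widths 8 and 10. For larger $d$ the printed statement has to be amended.

▶ **Proposition 2** (The amendment is forced). *Let $e=d$, and call a net universal if for every finite name and every $\epsilon$ some iterate has uniform error at most $\epsilon$. A universal net has width at least $d$. For each $d\ge3$, there is a representation with polynomial-time evaluation for which no net on $[0,1]^{d+2}$ is universal, whatever its width.*

This proposition plays no part in the proof of Theorem 1.

**Main technical contribution.** A *program* is a list of elementary assignments to real registers, with no tests or jumps (Definition 4). The continuity obstacle is handled entirely by the next statement.

▶ **Proposition 3** (From a circuit to a program). *Given a Boolean circuit for $g:\mathbb D_n^d\to\mathbb D_r$, one can write in polynomial time a program on registers $x_1,\dots,x_d,y,h$ that behaves as follows when started anywhere in $[0,1]^{d+2}$. It restores $\mathbf x$ and $h$. It leaves in $y$ a number of $[0,1]$ within $2^{-n}$ of the smallest interval $I$ containing*
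$$\{g(\mathbf a):\mathbf a\in\mathbb D_n^d,\ \|\mathbf a-\mathbf x\|<2^{-n}\}.$$
*If $\mathbf x\in\mathbb D_n^d$, this number is $g(\mathbf x)$.*

## 3 Basic definitions and statements

Write $t^+=\max(t,0)$. A *ReLU-net* is a composition of layers $\mathbf z\mapsto(A\mathbf z+\mathbf b)^+$ with rational coefficients. Its *width* is the largest dimension of a layer.

The binary code of the letters is left open in [5], apart from a separation condition on $\#$. We fix a sufficiently large power of two $B$ and let the letters, including $\#$, be nonzero even digits in base $B$. The name $a_1a_2\cdots$ then gives $\langle\mathbf f\rangle=\sum_i a_iB^{-i}$. Remark 8 treats other codes.

We use two textbook facts (see [17]). Two stacks simulate the tape of a Turing machine. For a polynomial-time algorithm and a given input length, an equivalent Boolean circuit of fan-in at most two can be built in polynomial time.

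▶ **Definition 4** (Program). *A program is a finite list of instructions of the forms*
$$u\leftarrow0,\qquad u\leftarrow2u,\qquad u\leftarrow u/2,\qquad u\leftarrow u\pm1,\qquad u\leftarrow u+c\,v^+\quad(c\in\{1,-1,-\tfrac12\}),$$
*where $u$ and $v$ are registers, possibly equal, holding real numbers.*

For dyadic $c$ and $\theta$, the following operations are programs of length polynomial in the sizes of $c$ and $\theta$.

- The *translation* $u\leftarrow u+c$. For each term $\pm2^k$ of the binary expansion of $c$, scale $u$ by $2^{-k}$, add $\pm1$, and scale back.
- The *shear* $u\leftarrow u+c\,(v-\theta)^+$, with $v\ne u$. Translate $v$ by $-\theta$. For each term $\pm2^k$ of $c$, scale $v$ by $2^k$, add $\pm v^+$ to $u$, and scale $v$ back. Then translate $v$ back.

Scalings by powers of two, translations and shears are bijections, with inverses of the same kind.

## 4 Programming inside the cube

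▶ **Lemma 5** (From finitely many rules to a net). *Let $K_1,\dots,K_N\subseteq[0,1]^m$ be disjoint closed rational boxes. Let $\Phi_k(\mathbf z)=A_k(\mathbf z)+\lambda_k(\mathbf z)^+\mathbf c_k$, where $A_k:\mathbb R^m\to\mathbb R^m$ and $\lambda_k:\mathbb R^m\to\mathbb R$ are rational affine maps and $\mathbf c_k\in\mathbb Q^m$. Some ReLU-net $[0,1]^m\to[0,1]^m$ of width $2m+2$ equals $\Phi_k(\mathbf z)$ whenever $\mathbf z\in K_k$ and $\Phi_k(\mathbf z)\in[0,1]^m$.*

**Proof.** The $\ell^1$-distance $\delta_k(\mathbf z)$ to $K_k$ is a sum of $2m$ ReLUs. Choose an integer $C$ so large that each coordinate $\Phi_{k,i}$ is at most $C\delta_k$ on all boxes other than $K_k$. Take
$$\mathbf{NN}(\mathbf z)_i=\min\Big(1,\ \sum_k\big(\Phi_{k,i}(\mathbf z)-C\delta_k(\mathbf z)\big)^+\Big).$$
Evaluate this one ReLU at a time, using $\min(1,t)=1-(1-t)^+$. We need $m$ neurons for $\mathbf z$, $m$ for the partial sums, one to accumulate $\delta_k$, and one for the current ReLU. The stored values are nonnegative, so they pass through layers unchanged. ◀

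▶ **Lemma 6** (Bounded registers suffice). *From a program $P$ of length $s$ on $m\ge2$ registers, one can write in polynomial time a program $P'$ with the following property. Whenever $P$ maps $\mathbf z\in[0,1]^m$ to $\mathbf z'\in[0,1]^m$, the program $P'$ maps $8\mathbf z-4$ to $8\mathbf z'-4$ without leaving $[-4,4]^m$.*

**Proof.** All values in the run of $P$ lie in $[-2^s,2^s]$. The program $P'$ first turns each $8z_i-4$ into $2^{-s}z_i$: it halves twice, adds 1, and halves $s+1$ times. It then imitates $P$ at this scale, and finally reverses the first step.

Every instruction commutes with scaling except $u\leftarrow u\pm1$, which must become $u\leftarrow u\pm2^{-s}$. For this, borrow any other register $v$. Since $|v|\le1$, the sequence
$$v\leftarrow v+1;\quad u\leftarrow u\mp2^{-s}v^+;\quad v\leftarrow v+1;\quad u\leftarrow u\pm2^{-s}v^+;\quad v\leftarrow v-2$$
has the required effect, restores $v$, and stays in $[-3,3]$. ◀

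## 5 From Turing machines to a fixed network

Given a name and $p$, let $w$ be the only block of the name if it is finite, and the block $w_{p+3}$ otherwise.

▶ **Lemma 7** (Interpreter). *Let $m\ge d+2$. Suppose that programs $P_n$ on $m$ registers are computable from $w$ and $n$ in time polynomial in $|w|+n$, and map $[0,1]^m$ into itself. Then one ReLU-net $\mathbf{NN}:[0,1]^m\to[0,1]^m$ of width $2m+2$ has the following property. For each name and each $\epsilon=2^{-p}$, there are times $T_0<T_1<\cdots$ satisfying Theorem 1(c), and a point $\mathbf y\in[0,1]^{m-d}$, such that*
$$\mathbf{NN}^{[T_n]}(\mathbf x,\langle\mathbf f\rangle,\epsilon,0,\dots,0)\quad\text{and}\quad P_n\circ\dots\circ P_0(\mathbf y,\mathbf x)$$
*agree in their first $m-1$ coordinates, for all $n$ and all $\mathbf x\in[0,1]^d$.*

**Proof.** We describe a machine with finitely many states and $m$ registers in $[0,1]$. It *pushes* an even digit $a$ by $z\leftarrow(a+z)/B$. It recognises the top digit from the disjoint intervals $[a/B,(a+1)/B]$, and *pops* it by $z\leftarrow Bz-a$. So a register can carry a stack on top of an arbitrary real, and that real reappears unchanged when the stack is removed. Working symbols are coded by blocks of even digits, and each working stack has a bottom marker.

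The machine starts from $(\langle\mathbf f\rangle,\epsilon,0,\dots,0,\mathbf x)$. It doubles $\epsilon$ until it equals 1, testing between $[0,\frac12]$ and $\{1\}$, and counts $p$ on a stack over the last register. From then on, stacks over registers $2$ and $m$ serve as a Turing tape. The machine pops the name until it meets a zero or the $(p+4)$-th $\#$, and so obtains $w$. The reals now underlying the first $m-d$ registers form $\mathbf y$.

For $n=0,1,\dots$, the machine computes the program $P'_n$ of Lemma 6 and gathers $P_n'$, $w$ and $n$ in one stack over the last register. It then treats each instruction in turn:

1. It pops the instruction into its finite state.
2. It moves the stack, if necessary, to a register that the instruction does not involve. One exists because $m\ge3$.
3. It applies the instruction in the coordinates $8\mathbf z-4$, and moves the stack back.

By Lemma 6 the underlying reals stay in $[0,1]$ and undergo $P_n$. Let $T_n$ be the time at which $P_n'$ is finished. The outcome of each test is independent of $\mathbf x$, so $T_n$ is too. It is polynomial in $n,p,\ell$, since each instruction costs time linear in the length of the stack.

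Finally we store the finite state. Give the states disjoint closed rational intervals of positive length inside $(\frac12,1)$. Record the current state by mapping the last register affinely onto its interval. Each transition is then a rule as in Lemma 5. The last coordinate of an input lies in $[0,\frac12]$ or equals 1. On these two further boxes, the rule permutes the coordinates and enters the initial state. Lemma 5 now gives $\mathbf{NN}$. ◀

▶ **Remark 8** (Other codes). Suppose the letters are arbitrary digits, with $\#\neq0$. Since $\#\#$ occurs in no name, the numbers $B^i\langle\mathbf f\rangle$ keep a fixed distance modulo 1 from some rational $\theta$. Start from $z=(\langle\mathbf f\rangle-\theta)\bmod1$ and repeat $z\leftarrow(Bz+(B-1)\theta)\bmod1$. The integers subtracted are recognised by disjoint closed intervals, and after $i$ steps they determine $\langle\mathbf f\rangle$ within $B^{-i}$. So any code will do whose blocks can be decoded in polynomial time from such approximations.

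## 6 Main technical statement: proof of Proposition 3

Fix a power of two $q\ge3d+2$. Call a real *clean* if its fractional part is at most $1-1/q$. For $0\le j<q$, round $\mathbf x$ coordinatewise to
$$R_j(\mathbf x)=2^{-n}\lfloor2^n\mathbf x+j/q\rfloor\in\mathbb D_n^d,$$
so that $\|R_j(\mathbf x)-\mathbf x\|<2^{-n}$. Call $j$ *good* if all the numbers $2^nx_i+j/q$ are clean, and *bad* otherwise. Each coordinate spoils at most one $j$, so at most $d$ indices are bad. If $\mathbf x\in\mathbb D_n^d$, every $j$ is good and $R_j(\mathbf x)=\mathbf x$.

▶ **Lemma 9** (Compute, add, undo). *For each $j$ there is a function $V_j(\mathbf x,h)$ with values in $[0,1]$ that equals $g(R_j(\mathbf x))$ when $j$ is good and $h\in[0,1]$. Both assignments $y\leftarrow y\pm V_j$ are performed by programs that can be written in polynomial time and always restore $\mathbf x$ and $h$.*

**Proof.** Let $H(t)=q(t+1/q)^+-qt^+$, which takes values in $[0,1]$. If $v$ is clean and $\theta$ is an integer, then $H(v-\theta)$ is 1 for $v\ge\theta$ and 0 otherwise.

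View a clean register $v\in[0,2^k)$ as a stack of $k$ bits, namely those of its integer part, with the most significant on top. Heights are known when the program is written. The top bit is $H(v-2^{k-1})$. Any Boolean function of the top two bits is an integer combination of $1$ and the values $H(v-i2^{k-2})$, $i=1,2,3$.

Adding an integer to a register keeps it clean. Hence shears and translations can push such a function of $v$ onto another stack $u$. They can also erase a bit of $v$ whose copy is on top of $u$. So we can move the top bit of $v$ to $u$, or move the second bit and then the first. Two stacks placed top to top thus form a tape, on which we can move the head, exchange adjacent bits, and insert a function of two adjacent bits. This evaluates any circuit in polynomially many steps: for each gate, bring its arguments together and insert its value.

Writing 1 as $2^{-1}+\dots+2^{-r}+2^{-r}$, we may assume that $g=\sum_ic_ib_i$, where the $b_i$ are the output bits and the $c_i$ are positive dyadics of sum 1. The program is as follows.

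1. Set $h\leftarrow h/2$ and $x_i\leftarrow2^nx_i+j/q$. For good $j$, the register $h$ is now an empty stack, and the $x_i$ are stacks of height $n+1$ holding the digits of $R_j(\mathbf x)$.
2. Move all these bits to $h$, and evaluate the circuit on the tape formed by $h$ and $x_1$.
3. Bring each $b_i$ to the top of $h$ and add $\pm c_iH(h-2^{k-1})$ to $y$, where $k$ is the current height of $h$.
4. Undo, in reverse order, all operations except the additions to $y$.

The operations undone are bijections that do not involve $y$. So $\mathbf x$ and $h$ are restored whether or not $j$ is good. The total added to $y$ is $\pm V_j$, where $V_j$ is a convex combination of values of $H$ and equals $g(R_j(\mathbf x))$ for good $j$. ◀

**Proof of Proposition 3.** For dyadic $\eta>0$, consider the program
$$y\leftarrow y+2\eta;\quad y\leftarrow y-y^+/2;\quad y\leftarrow y-2\eta;\quad y\leftarrow y+y^+;\quad y\leftarrow y+\eta.$$
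It returns $y+\eta$ if $y\le-2\eta$, $y/2$ if $|y|\le2\eta$, and $y-\eta$ if $y\ge2\eta$. Placed between $y\leftarrow y-V_j$ and $y\leftarrow y+V_j$, it *pulls* $y$ towards $V_j$ by $\min(\eta,|y-V_j|/2)$.

Start with $y\leftarrow0$ and $y\leftarrow y+V_0$. A *round* pulls $y$ towards $V_0,\dots,V_{q-1}$ in turn. Perform rounds with $\eta=1,\frac12,\frac14,\dots,2^{-n}/q$. After every pull, $y$ lies in $[0,1]$. If $\mathbf x\in\mathbb D_n^d$, all $V_j$ equal $g(\mathbf x)$ and $y$ keeps this value.

Let $D$ be the distance from $y$ to $I$. We claim that a round starting with $D\le2(d+2)\eta$ ends with $D\le(d+2)\eta$. A bad pull raises $D$ by at most $\eta$, and there are at most $d$ of them. A good pull has $V_j\in I$, so it never raises $D$, and it lowers $D$ by $\eta$ if $D\ge2\eta$.

- If $D<2\eta$ at some stage of the round, the round ends with $D\le2\eta+d\eta$.
- Otherwise $D$ falls by at least $(q-2d)\eta\ge(d+2)\eta$.

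This proves the claim. Initially $D\le1$, so by induction the last round ends with $D\le(d+2)2^{-n}/q\le2^{-n}$. ◀

## 7 Proof of Theorem 1

**Proof.** Let $\mathbf f^*$ be the map represented by $w$, so that $\|\mathbf f-\mathbf f^*\|\le\epsilon/8$. Let $r\ge n$ be a polynomial in $|w|+n$ that bounds the size of the values of $\mathbf f^*$ on $\mathbb D_n^d$. For $i\le e$, let $g_i:\mathbb D_n^d\to\mathbb D_r$ be the $i$-th coordinate of $\mathbf f^*$, clipped to $[0,1]$ and rounded down. Circuits for the $g_i$ can be built in polynomial time.

Keep $\mathbf x$ in the last $d$ registers. Let $P_n$ run the programs of Proposition 3 for $g_1,\dots,g_e$ in turn. The $i$-th one uses register $i$ as $y$, and any other of the first $m-d\ge2$ registers as $h$. Since $h$ is restored, earlier outputs survive. Lemma 7 gives the net, the times $T_n$, and (c).

By Proposition 3, for every $\mathbf x$,
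$$\|\mathbf F_n(\mathbf x)-\mathbf f(\mathbf x)\|\le2^{-n}+2^{-r}+\epsilon/8+\omega_{\mathbf f}(2^{-n}),$$
which gives (a). In the situation of (b), we have $\mathbf f^*=\mathbf f$, and its values on $\mathbb D_n^d$ are dyadics of size at most $r$. Rounding leaves them unchanged, so the last assertion of Proposition 3 gives (b). ◀

## 8 Limits: proof of Proposition 2

We use the Borsuk–Ulam theorem: every continuous odd map $S^k\to\mathbb R^k$ has a zero [14]. Double covers are a known obstruction to approximation by embeddings [15], and Chu and Weinkove [8] derive width bounds from immersions of projective spaces. We combine this kind of obstruction with a diagonal argument.

**Proof.** *Width.* Take $\mathbf f(\mathbf x)=\mathbf 1-\mathbf x$ and $\epsilon=1/4$. If some layer has fewer than $d$ neurons, the net identifies two opposite boundary points of the cube. Their images under $\mathbf f$ are at distance 1, so the net is not universal.

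*A map that forces collisions.* A *collision* of a map $\Phi$ is a pair $\mathbf x\ne\mathbf x'$ with $\Phi(\mathbf x)=\Phi(\mathbf x')$. Let $d\ge3$. We construct a rational piecewise affine self-map $\mathbf g$ of the cube, and an $\epsilon$, such that every continuous $\Phi:[0,1]^d\to\mathbb R^{d+2}$ with $\|\pi_{[1,d]}\Phi-\mathbf g\|\le\epsilon$ has infinitely many collisions.

The projective plane immerses in $\mathbb R^3$ [7]. This gives an even immersion $b:S^2\to\mathbb R^3$, whose unit normal $\nu$ is odd. For small $\alpha$, the map $\varphi(u,s,y)=(b(u)+s\nu(u),y)$ is a local diffeomorphism on $S^2\times(-2\alpha,2\alpha)\times(-1,1)^{d-3}$. Identify this domain with an open subset of the cube, and rescale $\varphi$ to take values in the cube.

Put $K=S^2\times[-\alpha,\alpha]\times\{0\}$. By compactness, for some $\rho>0$ there is a continuous $\lambda(k,t)$, defined for $k\in K$ and $\|t\|\le\rho$, with $\varphi(\lambda(k,t))=\varphi(k)+t$. We may require the $S^2$-components of $\lambda(k,t)$ and $k$ to be at Euclidean distance less than 1. Fix $\epsilon=2^{-p}<\min(\rho/2,1/4)$, and choose $\mathbf g$ within $\epsilon$ of $\varphi$ on the image of $\lambda$.

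For small $v\in\mathbb R^3$, let $c(u)=(u,v\cdot u,0)\in K$. Then $\varphi(c(-u))=\varphi(c(u))$. The map
$$\Psi(u,t)=\Phi(\lambda(c(u),t))-\Phi(\lambda(c(-u),-t))$$
is odd, and its first $d$ coordinates are within $4\epsilon<2\rho$ of $2t$. For $\|t\|=\rho$ and $0\le a\le1$, put $\Psi(au,t)=a\Psi(u,t)+(1-a)(2t,0)$, which is nonzero. Now $\Psi$ is an odd map on the boundary of the product of a 3-ball and a $d$-ball, which is a $(d+2)$-sphere.

A zero of $\Psi$ gives a collision with $(\varphi(\mathbf x)+\varphi(\mathbf x'))/2=\varphi(c(u))$. If there were finitely many collisions, these midpoints would have finitely many preimages in $K$. For generic $v$ the image of $c$ would miss them all, a contradiction.

*The representation.* Add to a standard representation a new word $w$ describing each net $\mathbf N$ with $d+2$ inputs and outputs. Let $\xi$ be the number of the name $w\#$, and put $\Phi_T(\mathbf x)=\mathbf N^{[T]}(\mathbf x,\xi,\epsilon)$. Consider the following search. For $T=0,1,\dots$, decide whether $\|\pi_{[1,d]}\Phi_T-\mathbf g\|\le\epsilon$. If not, write down a rational point where this fails. If so, write down a nondegenerate rational segment of collisions, and stop. All this is effective because the sets involved are rational semilinear sets, and an infinite one contains a segment.

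If the search never stops, let $w$ represent $\mathbf g$. Then $\mathbf N$ fails at all times.

Suppose it stops after $s$ steps, at index $T$. We may assume that $\mathbf x$ varies along the segment. Take the collision $(\mathbf x,\mathbf x')$ at parameter $2^{-2s-1}$. Distinct rational points of size at most $s$ are at least $2^{-2s}$ apart, so $\mathbf x$ is at distance at least $2^{-4s-1}$ from all of them. Put $\delta=\min(2^{-4s-1},\|\mathbf x-\mathbf x'\|)$. Replace the first coordinate of $\mathbf g$ by its maximum with $1-\|\cdot-\mathbf x\|/\delta$, or by its minimum with $\|\cdot-\mathbf x\|/\delta$, so that the values at $\mathbf x$ and $\mathbf x'$ differ by at least $1/2$. Let $w$ represent the result, which agrees with $\mathbf g$ at all points of size at most $s$. Before time $T$, the net fails at the recorded points. From time $T$ on, it fails at $\mathbf x$ or $\mathbf x'$.

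To evaluate $w$ at a point of size $k$, run the search for $k$ steps. If it has not stopped, the value is that of $\mathbf g$. Otherwise compute the modification. This takes polynomial time. ◀

## 9 Conclusion

A fixed network does not need to know whether it has read its input correctly. It is enough that every reading can be undone and that most readings are right. Two questions remain open here.

1.) For $d=e\ge3$, do $d+2$ coordinates suffice for an explicit representation, such as lists of affine pieces? Proposition 2 uses names that conceal fine detail, and does not decide this.

2.) For $d=e=1$ we obtain width 8. What is the minimum?

## References

1. V. Abadie, C. Hutter, H. Bölcskei. Recurrent neural networks approximate continuous functions. arXiv:2606.20325, 2026.
2. P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10, 1998.
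3. M. Ben-Or, R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.* 21, 1992.
4. C. H. Bennett. Logical reversibility of computation. *IBM J. Res. Dev.* 17, 1973.
5. O. Bournez, J. Cohen, A. Wurm. A universal uniform approximation theorem for neural networks. *MFCS 2025*, LIPIcs 345, article 29.
6. O. Bournez, J. Cohen, A. Wurm. Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification. arXiv:2611.02840, 2026.
7. W. Boy. Über die Curvatura integra und die Topologie geschlossener Flächen. *Math. Ann.* 57, 1903.
8. B. Chu, B. Weinkove. The minimal width of neural networks and immersions of real projective space. arXiv:2610.20229, 2026.
9. B. Hanin, M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.
10. L. Huang, L. Pang, C. Ye. Optimal all-time approximation and width separation in fixed ReLU recurrences. arXiv:2612.30035, 2026.
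11. S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. *ICML 2021*.
12. P. Koiran, M. Cosnard, M. Garzon. Computability with low-dimensional dynamical systems. *Theoret. Comput. Sci.* 132, 1994.
13. J. Lu, Z. Shen, H. Yang, S. Zhang. Deep network approximation for smooth functions. *SIAM J. Math. Anal.* 53, 2021.
14. J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.
15. S. A. Melikhov. Sphere eversions and realization of mappings. arXiv:math/0305158, 2003.
16. H. T. Siegelmann, E. D. Sontag. On the computational power of neural nets. *J. Comput. Syst. Sci.* 50, 1995.
17. M. Sipser. *Introduction to the Theory of Computation*. PWS, 1997.
18. S. Zhang, J. Lu, H. Zhao. On enhancing expressive power via compositions of single fixed-size ReLU network. *ICML 2023*. arXiv:2301.12353.
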